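# Bayes, Bootstrap, Missing Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression coefficient may be defined as the minimizer of an expected convex loss under a probability drawn from a Dirichlet process with precision $n_0>0$. We ask how many moments this coefficient has. The base measure is assumed to have a positive continuous density decreasing faster than any power. The coefficient nevertheless has polynomial tails. We compute the prior and posterior tail index of each of its linear combinations, for a class of regression and binary response losses of power growth. For least squares the prior index is $2n_0+1$ in every dimension $\ell$, and $n$ observations in general position raise the index of the norm by $2\max(n-\ell+1,0)$. For logit and probit losses the index is determined by the smallest error rate of a linear classifier. For $L^q$ losses and observations in general position we obtain an exact equivalent of the tail and the limiting distribution of the direction of large values.

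Key words: Bayesian semi parametric models, Dirichlet processes, moment equations, tail index, halfspace depth.

## 1 Introduction

We consider the regression version of a statistical structure studied by Florens and Rolin (1994):

- the observations $x_i=(y_i,z_i)$, $i=1,\dots,n$, are drawn independently from a probability $P$. The response $y$ is real or binary and the regressor $z$ belongs to $\mathbb R^\ell$.

- the prior on $P$ is a Dirichlet process with precision $n_0>0$ and mean $P_0$. The probability $P_0$ has a positive continuous density which decreases faster than any power, as a Gaussian density does.

- the parameter of interest $\theta$ minimizes the $P$-expectation of a convex loss which depends on $\theta$ through $z'\theta$ and grows like a power $q$. The precise conditions are given in section 2. For a smooth loss, $\theta$ solves a moment equation.

Florens and Rolin prove that a linear functional of $P$ inherits the moments of $P_0$ (their Theorem A.5). They also simulate a least squares coefficient and report its prior and posterior variances (their Table 3). That coefficient is a ratio of two linear functionals, so the theorem does not apply to it. Which of its moments exist?

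Under the above assumptions our conclusions are the following.

i) For every sample and every vector $\lambda\neq0$, the probability that $\lambda'\theta>t$ is $t^{-\nu(\lambda)+o(1)}$, where
$$\nu(\lambda)=1+q\inf_{\lambda'u>0}\Big(n_0P_0+\sum_{i=1}^n\delta_{x_i}\Big)(S_u).$$
Here $S_u$ is the set of points whose loss diverges when the coefficient goes to infinity in the direction $u$.

ii) For a real response the prior index is $1+qn_0$. It depends neither on $P_0$ nor on the dimension. The mean of $\theta$ always exists. Its variance is finite if and only if $n_0>1/q$ or the observed regressors span $\mathbb R^\ell$.

iii) For a binary response the index of $|\theta|$ is $1+q(n_0+n)e_*$, where $e_*$ is the smallest predictive error rate of a linear classifier. The prior variance can therefore be infinite even when $n_0$ is large.

iv) For the loss $|y-z'\theta|^q$ and regressors in general position, the tail of $|\theta|$ is equivalent to a power of $t$ times an explicit constant. If $n\ge\ell-1$, large values of $\theta$ are asymptotically orthogonal to $\ell-1$ of the observed regressors.

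We do not treat penalized losses or discrete regressors other than the intercept. For a binary response we do not decide whether the moment of order exactly equal to the index is finite.

Section 2 gives the model and reviews earlier work, and section 3 presents the representations that we use. The results are stated in section 4 and illustrated in section 5. A more general statement and the proofs are in the appendix.

## 2 Semi parametric regression models

### 2.1 The basic model

The regressor takes its values in $\mathcal Z=\mathbb R^\ell$, or in $\mathcal Z=\{1\}\times\mathbb R^{\ell-1}$ with $\ell\ge2$ for a model with an intercept. The loss is built from a convex function $\varphi:\mathbb R\to[0,\infty)$ and has a growth exponent $q\ge1$. The letters $c$ and $C$ denote positive constants. We consider two cases.

**(R) Real response.** Here $y\in\mathbb R$ and $\rho(x,\vartheta)=\varphi(y-z'\vartheta)$. The function $\varphi$ vanishes at $0$ and nowhere else, and $c|s|^q\le\varphi(s)\le C|s|^q$ for $|s|\ge1$. Least squares and expectile regression have $q=2$. Quantile and Huber regression have $q=1$.

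**(B) Binary response.** Here $y\in\{-1,1\}$ and $\rho(x,\vartheta)=\varphi(yz'\vartheta)$. The function $\varphi$ is nonincreasing, $\varphi(0)>0$, $\varphi(s)\le Ce^{-s}$ for $s\ge0$, and $c|s|^q\le\varphi(s)\le C|s|^q$ for $s\le-1$. The logit and hinge losses have $q=1$. The probit loss has $q=2$.

Let $\mathcal X$ be the space of the points $x=(y,z)$. It carries Lebesgue measure, with counting measure for a binary $y$. The following assumption holds in all our statements.

**(P)** $P_0$ has a continuous, strictly positive density $f$ on $\mathcal X$, and $\sup_x(1+|x|)^rf(x)<\infty$ for every $r$.

The sample is any fixed sequence of $n\ge0$ points of $\mathcal X$. Under the prior $\mathcal Di(n_0,P_0)$ the posterior is $\mathcal Di(n_0+n,P_*)$ (Ferguson (1973)), where
$$H=(n_0+n)P_*=n_0P_0+\sum_{i=1}^n\delta_{x_i}.\tag{2.1}$$
The symbols $\Pr$ and $E$ refer to this distribution, so that $n=0$ gives the prior. The parameter is any measurable choice of
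$$\theta\in\arg\min_\vartheta\int\rho(x,\vartheta)\,P(dx).\tag{2.2}$$
Almost surely the atoms of $P$ are dense. The criterion is then a finite convex function which tends to infinity along every ray, so a minimizer exists.

Put $g(x,\vartheta)=|z'\vartheta|$ in case (R) and $g(x,\vartheta)=\max(-yz'\vartheta,0)$ in case (B). This function is positively homogeneous and $|z|$-Lipschitz in $\vartheta$. With $\omega(x)=(1+|x|)^q$ we have
$$g^q\le C(\rho+\omega),\qquad \rho\le C(g^q+\omega).\tag{2.3}$$
For $u\ne0$ define
$$S_u=\{x:g(x,u)>0\},\qquad I(u)=q\,H(S_u).\tag{2.4}$$
The function $I$ is positive and depends only on the direction of $u$. It is lower semicontinuous by Fatou's lemma.

The sample is said to be in *general position* if every subfamily of at most $\ell$ of the $z_i$ is linearly independent. This is assumed only where stated.

### 2.2 Earlier results

Parameters of the form (2.2) are used by Chamberlain and Imbens (2003), Lyddon, Walker and Holmes (2018) and Fong, Lyddon and Holmes (2019). The last paper suggests choosing $n_0$ by tuning the simulated prior variance of $\theta$.

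The distribution theory of functionals of the Dirichlet process mainly concerns means: see Cifarelli and Regazzini (1990), Regazzini, Guglielmi and Di Nunno (2002) and the survey by Lijoi and Prünster (2009). Cifarelli and Melilli (2000) treat the variance, and Dolera and Favaro (2026) the joint law of the mean and the variance. When $\ell=1$ the event $\{\theta>t\}$ is essentially decided by the sign of one mean, so inversion formulas for means apply. This reduction is not available in higher dimension. We know of no earlier determination of the tails of (2.2) under (P), even for $\ell=1$.

The closest results are parametric. Extending Ghosh, Li and Mitra (2018), Karakuş and Eyüpoğlu (2026) find the posterior tail index of every linear combination of the coefficients of a binary regression with independent heavy tailed priors. In their model heavy tails are supplied by the prior and survive only under separation or rank deficiency. Here $P_0$ has light tails, and polynomial tails appear for every sample. In sampling theory, a connection between the tails of regression estimators and the geometry of the design was made by He, Jurečková, Koenker and Portnoy (1990).

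## 3 Representations of the posterior process

### 3.1 The Gamma process

The minimizers in (2.2) do not change when $P$ is multiplied by a positive number. We may therefore replace $P$ by the Gamma process with shape $H$,
$$G=\sum_{i=1}^nw_i\delta_{x_i}+\sum_{(w,\xi)}w\,\delta_\xi .$$
The $w_i$ are independent standard exponential variables. The second sum runs over an independent Poisson process with intensity $n_0w^{-1}e^{-w}dw\,P_0(d\xi)$, whose points we call *prior atoms*. Tied observations are kept as separate atoms.

We write $G(\phi)=\int\phi\,dG$, $|G|=G(\mathcal X)$ and $L(\vartheta)=G(\rho(\cdot,\vartheta))$. The total mass $|G|$ is Gamma distributed and independent of the Dirichlet process $G/|G|$. For $\phi\ge0$,
$$E\,e^{-G(\phi)}=\exp\Big(-\int\log(1+\phi)\,dH\Big).\tag{3.1}$$

The following consequences of (3.1) are standard. The third is a limiting form of the identity of Cifarelli and Regazzini (1990).

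**Proposition 3.1** *Let $G$ be a Gamma process with any shape $H$ of mass $a>0$, and let $Q=G/|G|$. For $\delta>0$, a Borel set $T$ and an $H$-integrable function $\phi\geq0$:*

*i) $\Pr(G(T)\le\delta)\le e\,\delta^{H(T)}$;*

*ii) $\Pr(G(\phi)\le\delta)\ge\frac12\exp\big(-\int\log(1+2a\phi/\delta)\,dH\big)$;*

*iii) $E[Q(\phi)^{-a}]=\exp\big(-\int\log\phi\,dH\big)$ if $\log\phi$ is $H$-integrable.* ■

For i), apply Markov's inequality to $e^{-G(T)/\delta}$. For ii), tilt the distribution by $e^{-sG(\phi)}$ with $s=2a/\delta$. The tilted mean of $G(\phi)$ is $\int\phi/(1+s\phi)\,dH\le\delta/2$, so the event has tilted probability at least $1/2$. For iii), note that $Ee^{-sG(\phi)}=E(1+sQ(\phi))^{-a}$, multiply by $s^a$ and let $s\to\infty$.

We also use the multivariate Mecke formula (Last and Penrose (2017), Theorem 4.4) in the following form. Fix a set $J$ of $j$ observations and an integer $d$. Let $B=(w_k,\bar x_k)_{k\le j+d}$ list the atoms of $J$, followed by $d$ distinct prior atoms in any order. Let $G^B$ be $G$ with these atoms removed. For every measurable $\Phi\ge0$,
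$$E\sum_B\Phi(B,G^B)=n_0^d\int E\,\Phi(B,G_J)\,W(dw)\prod_{k>j}P_0(d\bar x_k).\tag{3.2}$$
Here $G_J$ is a Gamma process with shape $H_J=H-\sum_{i\in J}\delta_{x_i}$, and
$$W(dw)=\prod_{k\le j}e^{-w_k}dw_k\prod_{k>j}w_k^{-1}e^{-w_k}dw_k .$$

### 3.2 Frames

A *frame* is a family $B$ of $\ell$ atoms whose regressors are linearly independent. We denote by $\Delta_B$ the absolute value of their determinant. Large values of $\theta$ come from frames with a small determinant, and the following coordinates are adapted to them.

Let $\bar x_k=(\bar y_k,\bar z_k)$, $k\le\ell$, be points with $\bar z_1,\dots,\bar z_{\ell-1}$ linearly independent. Let $V$ be the volume spanned by these $\ell-1$ vectors, with $V=1$ if $\ell=1$. Let $u$ be a unit vector orthogonal to them, chosen measurably.

Without an intercept put $p=u$. With an intercept put $p=\tilde u/|\tilde u|^2$, where $\tilde u$ is $u$ with its first coordinate replaced by $0$. In that case $u'\bar z_1=0$ gives $|p|\le|\bar z_1|$. In both cases $u'p=1$. Write
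$$\bar z_\ell=\zeta+\varepsilon p,\qquad\varepsilon=u'\bar z_\ell,\qquad\zeta=-\sum_{k<\ell}b_k\bar z_k\in\mathcal Z\cap u^\perp,\qquad b_\ell=1.\tag{3.3}$$
Then $\Delta_B=V|\varepsilon|$. Lebesgue measure on $\mathcal Z$ becomes $|p|\,d\zeta\,d\varepsilon$, where $d\zeta$ is a unit mass if $\mathcal Z\cap u^\perp$ is a point.

Every $\vartheta$ can be written $\tau u+v$ with $\tau=p'\vartheta$ and $p'v=0$. We then have
$$\bar z_k'\vartheta=\bar z_k'v\quad(k<\ell),\qquad\bar z_\ell'\vartheta=\zeta'v+\varepsilon\tau,\qquad\sum_{k\le\ell}b_k\bar z_k'\vartheta=\varepsilon\tau.\tag{3.4}$$
Since $|\det(\bar z_1,\dots,\bar z_{\ell-1},p)|=V$, the numbers $\bar z_k'v$, $k<\ell$, may be chosen freely and they determine $v$. Finally, given weights $w_k$, put
$$Y=\sum_{k\le\ell}b_k\bar y_k,\qquad h=\min\Big\{\sum_kw_k|e_k|^q:\ \sum_kb_ke_k=1\Big\}.\tag{3.5}$$
For $q=2$ this gives $h=(\sum b_k^2/w_k)^{-1}$.

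## 4 Prior and posterior tails of the parameter of interest

### 4.1 The tail index

The first result is a consequence of Theorem A.3.

**Proposition 4.1** *Assume (P), and (R) or (B). For $\lambda\ne0$ let*
$$\nu(\lambda)=1+\inf_{\lambda'u>0}I(u),\qquad\nu=1+\min_{|u|=1}I(u).$$
*The following holds for every sample, as $t\to\infty$.*

*i) $\Pr(\lambda'\theta>t)=t^{-\nu(\lambda)+o(1)}$ and $\Pr(|\theta|>t)=t^{-\nu+o(1)}$. In particular $E|\theta|^r$ is finite for $0<r<\nu$ and infinite for $r>\nu$.*

*ii) Conditionally on $|\theta|>t$, the distance from $\theta/|\theta|$ to the set of unit minimizers of $I$ tends to $0$ in probability.*

*iii) In case (R), $\Pr(\lambda'\theta>t)\ge ct^{-\nu(\lambda)}$ and $\Pr(|\theta|>t)\ge ct^{-\nu}$ for large $t$. The moments of critical order are then infinite.* ■

The two terms of the index correspond to two conditions which must hold together. Some frame must have a determinant of order $1/t$, so that fitting it requires a coefficient of size $t$ in a direction $u$. This has probability of order $1/t$. The rest of the mass on $S_u$ must also be of order $t^{-q}$, since otherwise it would pull the coefficient back. This has probability of order $t^{-I(u)}$.

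As $\nu>1$, the mean of $\theta$ always exists.

### 4.2 Prior distribution of θ

Taking $n=0$ in Proposition 4.1 gives the following.

**Proposition 4.2** *Assume (P) and $n=0$.*

*i) In case (R), for every $\lambda\neq0$ and $r>0$, $E|\lambda'\theta|^r$ is finite if and only if $r<1+qn_0$.*

*ii) In case (B), $\nu=1+qn_0\min_{u\neq0}P_0(yz'u<0)$.* ■

The minimum in ii) is the halfspace depth of the origin, in the sense of Tukey (1975), for the distribution of $yz$.

The precision $n_0$ is often read as the size of a prior sample, but the tails do not behave in this way. The least squares estimator computed from $N$ centered Gaussian observations has tail index $N-\ell+1$. The Dirichlet prior gives $2n_0+1$, with no loss due to the dimension.

For least squares the prior variance is infinite when $n_0\le1/2$. For quantile regression it is infinite when $n_0\le1$. In these ranges it cannot be used to calibrate the prior.

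### 4.3 Posterior distribution of θ

Let $k(\lambda)$ be the smallest number of observations which must be deleted in order that $\lambda$ lie outside the span of the remaining regressors. Equivalently,
$$k(\lambda)=\min_{\lambda'u>0}\#\{i:z_i'u\ne0\}.$$
Proposition 4.1 then takes the following form.

**Proposition 4.3** *Assume (P).*

*i) In case (R), for $\lambda\ne0$ and $r>0$, $E|\lambda'\theta|^r$ is finite if and only if $r<1+q(n_0+k(\lambda))$. If the sample is in general position,*
$$\nu=1+q\big(n_0+\max(n-\ell+1,0)\big).$$

*ii) In case (B), $\nu=1+q(n_0+n)e_*$, where $e_*=\min_{u\ne0}P_*(yz'u<0)$.* ■

In case (R) the index does not depend on the responses, and the first $\ell-1$ observations bring no additional moment of $|\theta|$. The variance is finite exactly when $n_0>1/q$ or the regressors span $\mathbb R^\ell$.

There is a sharp contrast with the non informative specification $n_0=0$, which is the Bayesian bootstrap of Rubin (1981). For a design of full rank its least squares coefficient is bounded, because it lies in the convex hull of the exact fits to $\ell$ observations (see Ben-Tal and Teboulle (1990)). Any $n_0>0$ removes all the moments above a finite order.

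In case (B), Proposition 4.1 ii) says that large values of $\theta$ point towards a minimizer of the classification error under $P_*$, whichever convex loss is used. This is the maximum score criterion of Manski (1975).

### 4.4 Exact tails for power losses

Let $\varphi(s)=|s|^q$ and let the sample be in general position. Put
$$j=\min(n,\ell-1),\qquad d=\ell-j,\qquad a=n_0+n-j,$$
so that $\nu=1+qa$. Given a set $J$ of $j$ observations, take them as $\bar x_1,\dots,\bar x_j$. In the coordinates of section 3.2 define
$$d\Lambda_J=f(\bar y_\ell,\zeta)\,|p|\,d\zeta\,d\bar y_\ell\;W(dw)\prod_{j<k<\ell}P_0(d\bar x_k),$$
$$D_J(u)=\exp\Big(-qn_0\int\log|u'z|\,dP_0\Big)\prod_{i\notin J}|u'z_i|^{-q}.$$

**Proposition 4.4** *Assume (P), $\varphi(s)=|s|^q$ with $q\geq1$, and general position. For every continuous function $\chi$ on the unit sphere,*
$$\lim_{t\to\infty}t^\nu E\big[\chi(\theta/|\theta|)\,1\{|\theta|>t\}\big]=\Sigma(\chi),$$
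*where $\Sigma$ is the finite nonzero measure*
$$\Sigma(\chi)=\frac{n_0^d\,\Gamma((q-1)a+1)}{d!\;\Gamma(qa+2)}\sum_{|J|=j}\int\big[\chi(u)+\chi(-u)\big]D_J(u)\,h^a\,|Y|^\nu\,d\Lambda_J .\tag{4.1}$$
■

If $n\ge\ell-1$, the measure $\Sigma$ has exactly $2\binom n{\ell-1}$ atoms. They are the unit normals to the hyperplanes spanned by $\ell-1$ observed regressors. If $n<\ell-1$, it is carried by the directions orthogonal to all the observed regressors.

## 5 Examples

### 5.1 The regression coefficient with a Gaussian base measure

The example of Florens and Rolin has $\ell=1$, $q=2$ and $P_0=N(0,I_2)$. Here $h=w_1$, $Y=\bar y_1$ and $a=n_0+n$. We have $\int\log z^2\,dP_0=-\gamma-\log2$, where $\gamma$ is Euler's constant. If no $z_i$ is zero, (4.1) gives
$$\Pr(\theta>t)\sim\frac{n_0\,2^a\,\Gamma(a)\,\Gamma(a+1)^2}{\pi\,\Gamma(2a+2)}\;\frac{(2e^\gamma)^{n_0}}{\prod_iz_i^2}\;t^{-2a-1}.$$
With their values $n_0=20$ and $n=50$, the prior and posterior indices are $41$ and $141$. The variances which they estimate are therefore finite.

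For $n=0$ and $n_0\to0$ the right hand side tends to $1/(\pi t)$. This is the tail of the Cauchy variable $y/z$, which is their non informative limit of the prior distribution.

### 5.2 An exact Student distribution

The number $2n_0+1$ is exactly a number of degrees of freedom in the following case, which lies outside (P). Take $n=0$, $\ell=1$, the squared loss, and $P_0$ uniform on the unit circle.

The event $\theta\le t$ is the event $\int z(y-tz)\,dP\le0$. Under $P_0$ we have $2z(y-tz)=\sqrt{1+t^2}\,U-t$, where $U$ has the arcsine distribution on $[-1,1]$. By Cifarelli and Melilli (2000), the Dirichlet mean $R$ of this distribution has density proportional to $(1-s^2)^{n_0-1/2}$. Hence $\theta$ is distributed as $R/\sqrt{1-R^2}$, whose density is proportional to $(1+t^2)^{-n_0-1}$. Thus $\sqrt{2n_0+1}\,\theta$ has Student's distribution with $2n_0+1$ degrees of freedom.

### 5.3 The logit coefficient

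Suppose that under $P_0$ the label is a fair sign and $z$ given $y$ is $N(y\mu,I_\ell)$. The prior index is then $1+n_0\Phi(-|\mu|)$, where $\Phi$ is the normal distribution function. For $|\mu|=2$ and $n_0=20$ it is about $1.46$, so the prior variance is infinite.

Suppose instead that the label is a fair sign independent of $z$. Then
$$\nu=1+\frac{n_0}2+\min_{u\neq0}\#\{i:y_iz_i'u<0\}.$$
For separated data the posterior variance is finite if $n_0>2$ and infinite if $n_0<2$.

## APPENDIX: Tails of minimizers under a Gamma process

Constants may depend on the loss, the prior and the sample. We fix a small $\eta>0$, put $M=t^\eta$, and take $t$ large. In expressions such as $M^C$, the exponent does not depend on $\eta$.

### 1. Nearly singular frames

In the first lemma, $B$ and $B'$ are families of $\ell$ points. Each consists of observations with linearly independent regressors and of distinct terms of one i.i.d. sequence from $P_0$.

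**Lemma A.1.**

*(i) For any vectors $p_1,p_2$,*
$$P_0(|p_1'z|\le1)\le\frac C{|p_1|},\qquad P_0(|p_1'z|\le1,\ |p_2'z|\le1)\le\frac C{\mathrm{vol}(p_1,p_2)}.$$

*(ii) If one random point is removed from $B$, the volume $V$ of the other regressors satisfies $EV^{-3/2}<\infty$. Moreover $\Pr(\Delta_B\le\delta)\le C\delta$ for every $B$.*

*(iii) Suppose that the sample is in general position, that $B\ne B'$, and that $B$ contains a random point. Then for $\delta'\le1$,*
$$\Pr(\Delta_B\le\delta,\ \Delta_{B'}\le\delta')\le C\delta\,\delta'^{\,1/6}.$$

**Proof:**

(i) Without an intercept, the density of $z$ is at most $C(1+|z|)^{-\ell-1}$. Its orthogonal projections on lines and planes therefore have uniformly bounded densities, which gives both bounds.

With an intercept, multiply $z$ by an independent variable with density $\ell s^{\ell-1}$ on $(0,1)$. This can only increase the two probabilities. The product has density $\ell f_z(v/s)$ at $(s,v)$, where $f_z$ is the density of the nonconstant regressors. The previous argument applies to it.

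(ii) The volume $V$ is a positive constant times a product of successive distances. Each is the distance from a random regressor to the span of the preceding ones, a subspace of codimension at least two. By (i), it is conditionally smaller than $\delta$ with probability at most $C\delta^2$. Hence $EV^{-3/2}<\infty$.

Given the other points, (i) bounds the probability of $\Delta_B\le\delta$ by $C\delta/V$, and we integrate. If $B$ has no random point, $\Delta_B$ is bounded below and the claim is clear.

(iii) Suppose first that a random point of $B$ is not in $B'$. Condition on all the other points. By (i), (ii) and Hölder's inequality, the probability is at most
$$C\delta\,E[V^{-1}1\{\Delta_{B'}\le\delta'\}]\le C\delta\,\delta'^{\,1/3}.$$

Otherwise choose a random point $\xi\in B\cap B'$, with regressor $z$, and an observation $x_*\in B\setminus B'$. Write $\Delta_B=|p_1'z|$ and $\Delta_{B'}=|p_2'z|$, where $p_1,p_2$ are the vectors of cofactors and $|p_1|=V$. Let $B''$ be $B'$ with $\xi$ replaced by $x_*$. Since $p_1'z_*=0$,
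$$\Delta_{B''}=|p_2'z_*|\le|z_*|\,\mathrm{vol}(p_1,p_2)/V .$$
By (i), the conditional probability given the points other than $\xi$ is at most $C\delta V^{-1}\min(1,\delta'/\Delta_{B''})$. General position allows us to apply (ii) to $B''$. Splitting according to whether $\Delta_{B''}\le\sqrt{\delta'}$, Hölder's inequality bounds the expectation by $C\delta(\delta'^{\,1/6}+\delta'^{\,1/2})$. ■

Call an atom *heavy* if it is an observation or if its weight exceeds $e^{-2M}$, and *light* otherwise. The heavy prior atoms have total intensity at most $n_0(2M+1)$. A frame is heavy if all its atoms are.

**Lemma A.2.** *Let $\mathcal D$ be a measurable set of measures which is stable under the removal of atoms. Then*
$$\Pr(G\in\mathcal D,\ \Delta_B\le\delta\text{ for some heavy frame }B)\le CM^\ell\delta\,\Pr(G\in\mathcal D).$$
*Suppose moreover that the sample is in general position. If we also require that $B$ contain a prior atom and that another heavy frame have determinant at most $\delta'\le1$, the bound becomes $CM^{2\ell}\delta\,\delta'^{\,1/6}\Pr(G\in\mathcal D)$.*

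**Proof:**

There are finitely many choices for the observations in the frames and for the pattern of shared prior atoms. Fix one, and bound the probability by the expected number of suitable tuples of prior atoms. When such a tuple is removed, the remaining measure is still in $\mathcal D$. Apply (3.2) with $J=\emptyset$, and then Lemma A.1. ■

### 2. The exponent of the tails

**Theorem A.3.** *Assume (P), and (R) or (B). Let $A$ be a nonempty Borel set at positive distance from the origin, with $sA\subset A$ for $s\ge1$. Let $A^\delta$ be its $\delta$-neighbourhood and put $I_A=\lim_{\delta\downarrow0}\inf_{A^\delta}I$. Then*
$$-1-\inf_{\operatorname{int}A}I\le\liminf_{t\to\infty}\frac{\log\Pr(\theta\in tA)}{\log t}\le\limsup_{t\to\infty}\frac{\log\Pr(\theta\in tA)}{\log t}\le-1-I_A .$$
*In case (R), for every $u\in\operatorname{int}A$ there is $c>0$ such that $\Pr(\theta\in tA)\ge ct^{-1-I(u)}$ for large $t$.*

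Parts i) and iii) of Proposition 4.1 follow by taking $A=\{\lambda'\vartheta>1\}$ and $A=\{|\vartheta|>1\}$. In case (R) the infima are attained because $I$ takes finitely many values. For part ii), take $A=\{|\vartheta|>1,\ \vartheta/|\vartheta|\in F\}$, where $F$ is a closed set of directions containing no minimizer of $I$. Lower semicontinuity gives $I_A=\min_FI>\min I$.

The upper bound rests on two lemmas. Let $\Omega_t$ be the event on which the following five properties hold.

1. Every heavy atom has $|x|\le M$.
2. $G(\omega)\le M$.
3. The light atoms contribute at most $e^{-3M/2}$ to $G(\omega)$.
4. For every unit vector $u$, at least $\ell+1$ prior atoms of weight at least $e^{-M}$ have $g(x,u)\ge c_0$.
5. Every heavy frame has $\Delta_B\ge e^{-M/(8q)}$.

For a suitable $c_0>0$ we have $\Pr(\Omega_t^c)=O(t^{-r})$ for every $r$. For properties 1 and 2 this holds because $P_0$ and $G(\omega)$ have moments of all orders. The contribution in property 3 has mean $O(e^{-2M})$. Property 5 is covered by Lemma A.2.

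For property 4, compactness of the sphere gives $c_0$ and finitely many nonempty open subsets of $\mathcal X$ such that each function $g(\cdot,u)$ is at least $c_0$ on one of them. The number of prior atoms of weight at least $e^{-M}$ in each set is Poisson, with mean at least $cM$.

Give each heavy atom a *target*, equal to $y$ in case (R) and to $3My$ in case (B). For a heavy frame $B$, let $\theta_B$ be the vector such that $z'\theta_B$ equals the target for each atom of $B$. On $\Omega_t$, Cramer's rule gives
$$|\theta_B|\le CM^\ell/\Delta_B.\tag{A.1}$$
The next lemma adapts the convex hull property discussed by Ben-Tal and Teboulle (1990).

**Lemma A.3.1.** *On $\Omega_t$, $\theta$ lies within distance $CM$ of the convex hull of the $\theta_B$.*

**Proof:**

Each heavy atom gives a linear inequality satisfied by $\theta$, stating that $z'\vartheta$ is at least, or at most, its target. These inequalities define a polyhedron. By property 4 the heavy regressors span $\mathbb R^\ell$. The polyhedron is therefore the sum of the convex hull of its vertices and of its recession cone, and its vertices are among the $\theta_B$. Write accordingly $\theta=v+v_1$. For every heavy atom, $z'v$ lies between the target and $z'\theta$.

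In case (R) this gives $\rho(x,v)\le\rho(x,\theta)$ for every heavy atom. In case (B), either the same inequality holds, or $yz'v\ge3M$ and $\rho(x,v)\le Ce^{-3M}$.

Property 5 and (A.1) give $|v|^q\le e^{M/4}$. The light atoms thus contribute at most $Ce^{-5M/4}$ to $L(v)$.

Suppose that $|v_1|\ge(3M+1)/c_0$. By property 4, some atom of weight at least $e^{-M}$ has $g(x,v_1)\ge3M+1$.

- In case (R), its residual moves away from zero by at least $1$ when $v$ is replaced by $\theta$. By convexity its loss increases by at least $\min(\varphi(1),\varphi(-1))$.
- In case (B), we have $yz'\theta<yz'v$, and so $yz'v\le3M$. Hence $yz'\theta\le\min(-1,\ yz'v-1)$. By convexity its loss increases by at least $\varphi(-1)-\varphi(0)$, which is positive since $\varphi(0)>0=\varphi(+\infty)$.

In both cases
$$L(\theta)-L(v)\ge ce^{-M}-CMe^{-3M}-Ce^{-5M/4}>0,$$
which contradicts the definition of $\theta$. ■

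On $\Omega_t$ we have $L(\theta)\le L(0)\le CM$. By (2.3), if moreover $\theta\in tA$, then $G$ belongs to
$$\mathcal D_t=\Big\{G:\ \inf_{\vartheta\in tA}G\big(g(\cdot,\vartheta)^q\big)<CM\Big\}.$$
This set is stable under the removal of atoms. It is measurable because the infimum may be taken over a countable dense subset.

**Lemma A.3.2.** $\Pr(G\in\mathcal D_t)\le M^Ct^{-I_A+o(1)}$.

**Proof:**

Let $\vartheta\in tA$, so that $|\vartheta|\ge ct$. One of the $n+1$ intervals $(tM^{-k-1},tM^{-k}]$, $0\le k\le n$, contains none of the numbers $|z_i'\vartheta|$. For this $k$, let $\vartheta^\circ$ be the projection of $\vartheta$ on the orthogonal complement of the $z_i$ with $|z_i'\vartheta|\le tM^{-k-1}$. Then $|\vartheta-\vartheta^\circ|\le CtM^{-k-1}$, and in particular $\vartheta^\circ/t\in A^{C/M}$.

An observation in $S_{\vartheta^\circ}$ has $z_i'\vartheta^\circ\neq0$, and hence $|z_i'\vartheta|>tM^{-k}$. For large $t$ the numbers $z_i'\vartheta$ and $z_i'\vartheta^\circ$ then have the same sign. It follows that $g(x_i,\vartheta)\ge tM^{-n}$.

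Take an $M^{-2}$-net of the sphere with at most $CM^{2\ell}$ points, and let $\bar u$ be a point of the net nearest to $\vartheta/|\vartheta|$. Define
$$T=\{x:|x|\le M,\ g(x,\bar u)\ge2/M\}\cup\{x_i:x_i\in S_{\vartheta^\circ}\}.$$
On $T$ we have $g(x,\vartheta)\ge ctM^{-n-1}$. As $\vartheta$ varies, at most $2^nCM^{2\ell}$ sets $T$ arise, and they are not random.

The direction $u^\circ$ of $\vartheta^\circ$ satisfies $|u^\circ-\bar u|\le C/M$. Hence
$$P_0(S_{\vartheta^\circ}\setminus T)\le P_0(|x|>\sqrt M)+P_0(|z'u^\circ|\le C/\sqrt M),$$
which tends to $0$ uniformly in $\vartheta$ by Lemma A.1 (i). All the sets $T$ therefore satisfy $qH(T)\ge I_A-o(1)$.

If $G\in\mathcal D_t$, one of these sets has $G(T)\le M^Ct^{-q}$. Proposition 3.1 i) and a union bound finish the proof. ■

**Proof of the upper bound in Theorem A.3:**

On $\Omega_t\cap\{\theta\in tA\}$, Lemma A.3.1 gives a heavy frame with $|\theta_B|\ge ct$. By (A.1) it has $\Delta_B\le CM^\ell/t$. We also have $G\in\mathcal D_t$. Lemmas A.2 and A.3.2 give
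$$\Pr(\theta\in tA)\le t^{-1-I_A+C\eta+o(1)},$$
and $\eta$ is arbitrarily small.

**Proof of the lower bound in Theorem A.3:**

Let $u_0$ be the direction of an interior point of $A$. Then $A$ contains every long enough vector whose direction is close enough to $u_0$.

With an intercept, if $u_0=\pm(1,0,\dots,0)$, no $z_i$ is orthogonal to $u_0$. The function $I$ is then continuous at $u_0$, and locally constant in case (R), so we may move $u_0$ slightly. We can thus assume that $\mathcal Z\cap u_0^\perp$ spans $u_0^\perp$.

*A singular configuration.* Choose a set $J$ of observations $\bar x_1,\dots,\bar x_j$ whose regressors form a basis of the span of the $z_i$ orthogonal to $u_0$. Add points $\bar x_{j+1},\dots,\bar x_{\ell-1}$ of $\mathcal X$ to obtain a basis of $u_0^\perp$. Choose a last point $\bar x_\ell$ with $\varepsilon=0$, and a sign $\sigma$, such that
$$\sigma Y>0\ \text{ in case (R)},\qquad\sigma b_k\bar y_k>0\text{ for all }k\ \text{ in case (B)}.\tag{A.2}$$
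In case (R) it suffices to choose $\bar y_\ell$. In case (B) take $\sigma=\bar y_\ell$. The $b_k$, $k<\ell$, are free, except for the constraint $\sum_{k\le\ell}b_k=0$ when there is an intercept. That constraint can be met with the required signs by taking $\bar y_\ell=-\bar y_1$ and the $|b_k|$ small for $1<k<\ell$.

Let the last $d=\ell-j$ points vary in small compact neighbourhoods, on which (A.2) holds uniformly and $u$ stays close to $u_0$. For a small $\kappa>0$, retain the configurations with
$$\kappa/(2t)\le\sigma\varepsilon\le\kappa/t .$$
By (3.3) and the positivity of $f$, they have $P_0^d$-measure at least $c/t$, with $c$ depending on $\kappa$.

*A good fit implies a large coefficient.* Put $s_k=\bar z_k'\vartheta$. There is $\rho_0\in(0,1)$ such that the inequalities $\rho(\bar x_k,\vartheta)\le\rho_0$, $k\le\ell$, imply
$$\sigma\sum_kb_ks_k\ge c(1+|s|).$$
In case (R) this holds because they force $s$ to be close to $\bar y$. In case (B), with $\rho_0<\varphi(0)$, they force $\bar y_ks_k\ge c$ for every $k$. These constants do not depend on $\kappa$.

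By (3.4), such a vector $\vartheta=\tau u+v$ has $\tau\ge c(1+|s|)t/\kappa$ and $|v|\le C|s|$. It belongs to $tA$ if the neighbourhoods and $\kappa$ are small enough.

*Probability of a good fit.* Define $\vartheta^*$ by $\bar z_k'\vartheta^*=R\bar y_k$ for $k\le\ell$. We take $R=1$ in case (R), and $R>0$ with $2\ell\varphi(R)\le\rho_0/2$ in case (B). By (3.4) and (A.2), $\vartheta^*=\tau u+O(1)$ with $0<\tau\le Ct$. Thus (2.3) gives
$$1+\rho(x,\vartheta^*)\le C\omega(x)\big(1+t^q1_{S_u}(x)\big).$$

Suppose that $G$ contains a retained configuration $B$, with all its weights in $[1,2]$, and that $G^B(1+\rho(\cdot,\vartheta^*))\le\rho_0/2$. Then $L(\theta)\le L(\vartheta^*)\le\rho_0$, and the preceding step gives $\theta\in tA$.

Since $|G^B|<1$, at most $d!$ ordered tuples of prior atoms have this property. Formula (3.2) and Proposition 3.1 ii) now give
$$\Pr(\theta\in tA)\ge c\,t^{-1-\sup I(u)},$$
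where the supremum is over the normals $u$ of the retained configurations.

Each such $u$ is close to $u_0$ and is orthogonal to every $z_i$ which is orthogonal to $u_0$. So $S_u$ and $S_{u_0}$ contain the same observations. Finally $P_0(S_u)$ is continuous in $u$, and equal to $1$ in case (R). Both lower bounds follow. ■

### 3. Proof of Proposition 4.4

We may assume $\chi\ge0$. By general position, almost surely any $\ell$ atoms form a frame.

For an ordered frame $B$ ending with a prior atom, use the coordinates of section 3.2 and put $m=G^B(|u'z|^q)$. Call $B$ *active* if
$$|\varepsilon p|\le1,\qquad|\varepsilon|\le2|Y|/t,\qquad m\le h\,(4|Y|/t)^q.\tag{A.3}$$

**Lemma A.4.** *Outside an event of probability $o(t^{-\nu})$, the inequality $|\theta|>t$ implies that some frame with $j$ observations is active for every ordering of its $d$ prior atoms.*

**Proof:**

On $\Omega_t\cap\{|\theta|>t\}$ there is a heavy frame $B$ with $\Delta_B\le CM^\ell/t$. For large $t$ it contains a prior atom. We also have $G\in\mathcal D_t$, where $A=\{|\vartheta|>1\}$ and $I_A=qa$.

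By Lemmas A.2 and A.3.2, the probability that in addition a second heavy frame has determinant at most $M^{-k_0}$ is at most $M^{C-k_0/6}t^{-\nu+o(1)}$. This is $o(t^{-\nu})$ for a large constant $k_0$ which does not depend on $\eta$.

We may therefore suppose that every other heavy frame $B'$ has $\Delta_{B'}\ge M^{-C}$, and hence $|\theta_{B'}|\le M^C$. From now on $\eta$ is so small that the finitely many powers $M^C$ used below are $o(t)$.

List $B$ with the observations first and the prior atoms in any order. Let $x_*$ be any heavy atom outside $B$. By property 4 there is one of weight at least $e^{-M}$. Substituting $x_*$ for $\bar x_\ell$ gives $V|u'z_*|\ge M^{-C}$. It follows that
$$V\ge M^{-C},\qquad|u'z_*|\ge M^{-C},\qquad|\varepsilon|\le M^C/t,\qquad|b_k|\le M^C.$$
In particular $|\varepsilon p|\le1$.

Substituting $x_*$ for $\bar x_k$, $k<\ell$, gives a frame with determinant at most $|b_k|M^\ell+|\varepsilon p|M^{\ell-1}$. Hence $|b_k|\ge M^{-C}$.

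The lower bound on $|u'z_*|$ holds for all heavy atoms outside $B$, and it gives $m\ge M^{-C}e^{-M}$. Together with properties 1 and 3, this yields
$$G^B(\omega)\le M^Cm.\tag{A.4}$$

By (3.4), $\theta_B=(Y/\varepsilon)u+O(M^C)$. Lemma A.3.1 then shows that $\theta=\tau u+O(M^C)$ for some $\tau$ with $t/2\le|\tau|\le|Y/\varepsilon|$. This proves the second inequality of (A.3). Minkowski's inequality in $L^q(G^B)$ and (A.4) also give
$$L(\theta)\ge(t/2-M^C)^q\,m\ge(t/3)^qm .$$

Let $(e_k)$ attain the minimum in (3.5). No term $b_ke_k$ is negative, since deleting such terms and rescaling would lower the cost. Hence $|e_k|\le1/|b_k|\le M^C$.

By (3.4) there is a vector $v\in p^\perp$ whose residuals on $B$ are the $Ye_k$. It satisfies $|v|\le M^C$, so that (A.4) gives
$$L(\theta)\le L(v)\le h|Y|^q+M^Cm .$$
The last two displays prove the third inequality of (A.3).

It remains to count the observations in $B$. There are at most $j$ of them. Since $h\le w_\ell\le M$ and $|Y|\le M^C$, inequalities (A.3) and (A.4) give $|G^B|\le M^Ct^{-q}$. If $B$ has fewer than $j$ observations, the remaining process in (3.2) has a shape of mass at least $a+1$. By Lemma A.1 (ii) and Proposition 3.1 i), the expected number of such heavy frames is at most $M^Ct^{-1-q(a+1)}=o(t^{-\nu})$. ■

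*Change of variables.* Let $N_t$ be the number of active ordered frames with $j$ observations, divided by $d!$. Put $X_t=\chi(\theta/|\theta|)1\{|\theta|>t\}$. Lemma A.4 gives
$$EX_t\le E[N_tX_t]+o(t^{-\nu}).$$

We compute $E[N_tX_t]$ by (3.2). Write $G_J=|G_J|\,Q$, where $|G_J|$ is Gamma with shape $a$ and independent of $Q$. Put $Q_u=Q(|u'z|^q)$, and replace $\varepsilon$ and $|G_J|$ by
$$\beta=t\varepsilon,\qquad\mu=t^q|G_J|\,Q_u=t^qm .$$
After multiplication by $t^\nu=t^{1+qa}$, the measure of integration attached to $J$ is
$$\frac{n_0^d}{d!}\,\frac{\mu^{a-1}e^{-\mu/(t^qQ_u)}}{\Gamma(a)\,Q_u^{\,a}}\,d\mu\,\Pr(dQ)\;d\beta\;f\Big(\bar y_\ell,\zeta+\frac{\beta p}t\Big)|p|\,d\zeta\,d\bar y_\ell\;W(dw)\prod_{j<k<\ell}P_0(d\bar x_k).\tag{A.5}$$

*Domination.* For an active frame, $|\beta|\le2|Y|$ and $\mu\le4^qh|Y|^q$. Since $|\beta p/t|\le1$, the factor $f$ is at most $\bar f=C_r(1+|\bar y_\ell|+|\zeta|)^{-r}$, with $r$ as large as we wish. Bound the exponential by $1$, and integrate over this range of $\beta$ and $\mu$ and over $Q$. By Proposition 3.1 iii), the result is $CD_J(u)h^a|Y|^\nu$.

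The factor $D_J(u)$ is bounded. For its exponential part this follows from Lemma A.1 (i). Its product is either empty, or else $u$ is determined up to sign by $J$ and the product is finite by general position.

We must therefore show that $h^a|Y|^\nu$ is integrable for $\Lambda_J$, with $\bar f$ in place of $f$. Let $\|b\|=\max_k|b_k|\ge1$. Choose $\alpha>0$ with $d\alpha<a$ and $qd\alpha\le1/4$. Since $h\le w_k/|b_k|^q$ for every $k$,
$$h^a\le\Big(\frac{|w|}{\|b\|^q}\Big)^{a-d\alpha}\prod_{k>j}\Big(\frac{w_k}{|b_k|^q}\Big)^\alpha .$$
With $|Y|\le C\|b\||\bar y|$, this gives
$$h^a|Y|^\nu\le C\,|w|^{a-d\alpha}\Big(\prod_{k>j}w_k^\alpha\Big)\,|\bar y|^\nu\,\|b\|^{5/4}\Big(1+\sum_{k<\ell}|b_k|^{-1/4}\Big).$$
The integral in $w$ is finite.

Let $\Pi$ denote polynomials in the $|\bar x_k|$, $k<\ell$. We have $|p|\le\Pi$, and Cramer's rule gives $\|b\|\le(1+|\zeta|)\Pi/V$. For $k<\ell$, the coefficient $b_k$ is an affine function of $\zeta\in\mathcal Z\cap u^\perp$ which equals $-1$ at $\zeta=\bar z_k$. Moreover
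$$\sup_{\kappa\in\mathbb R}\int|1+\kappa s|^{-1/4}(1+|s|)^{-2}ds<\infty .$$
Taking $\bar z_k$ as origin and the gradient of $b_k$ as first axis, we obtain $\int|b_k|^{-1/4}(1+|\zeta|)^{-r}d\zeta\le\Pi$ for large $r$.

After integration in $\zeta$ and $\bar y_\ell$, there remains at most $E[\Pi V^{-5/4}]$. This is finite by (P), Lemma A.1 (ii) and Hölder's inequality. This proves the domination and shows that $\Sigma$ is finite. The measure $\Sigma$ is nonzero because $D_J(u)h^a|Y|^\nu$ is almost everywhere positive.

*Pointwise limit.* Fix all the variables of (A.5), and write $\vartheta=tsu+v$ with $p'v=0$. By (3.4) the criterion is
$$\sum_{k<\ell}w_k|\bar y_k-\bar z_k'v|^q+w_\ell|\bar y_\ell-\zeta'v-\beta s|^q+\frac\mu{Q_u}\,Q\Big(\Big|s\,u'z-\frac{y-z'v}t\Big|^q\Big).$$
As $t\to\infty$ the last term tends to $\mu|s|^q$. These convex functions of $(s,v)$ thus converge, locally uniformly, to a convex function with compact level sets. Their minimizers stay bounded and accumulate only at minimizers of the limit. Minimizing the limit over $v$ leaves
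$$F(s)=h|Y-\beta s|^q+\mu|s|^q .$$

For almost all $(\beta,\mu)$, the derivatives $F'(1)$ and $F'(-1)$ exist and are nonzero. Hence
$$X_t\to\chi(u)\,1\{F'(1)<0\}+\chi(-u)\,1\{F'(-1)>0\}.$$
The inequality $F'(1)<0$ holds if and only if $\beta$ lies between $0$ and $Y$ and $\mu<h|\beta|\,|Y-\beta|^{q-1}$. In this region the frame is active for large $t$, and
$$\iint_{F'(1)<0}\frac{\mu^{a-1}}{\Gamma(a)}\,d\mu\,d\beta=\frac{h^a}{\Gamma(a+1)}\int_0^{|Y|}\beta^a(|Y|-\beta)^{(q-1)a}d\beta=\frac{\Gamma((q-1)a+1)}{\Gamma(qa+2)}\,h^a|Y|^\nu .$$
The other region is obtained by changing the sign of $\beta$. Since $EQ_u^{-a}=D_J(u)$, dominated convergence gives
$$\limsup_{t\to\infty}t^\nu EX_t\le\Sigma(\chi).$$

*The reverse inequality.* Define $N_t'$ as $N_t$, counting only the active frames in which every weight exceeds $|G^B|$. Such a frame consists of the $\ell$ heaviest atoms. Hence $N_t'\le1$ and $EX_t\ge E[N_t'X_t]$.

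In the variables of (A.5) we have $|G^B|=\mu/(t^qQ_u)\to0$, so the additional condition holds for large $t$. The same computation gives $t^\nu E[N_t'X_t]\to\Sigma(\chi)$. ■
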